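# Asynchronous Proximal Iterations: Sequence Results and Exact Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive exact worst-case guarantees for the proximal incremental aggregated gradient (PIAG) method on convex problems. Compared with the theorem of Feyzmahdavian and Johansson, our bound halves the leading constant, doubles the range of step-sizes, and is attained with equality. It also depends only on the smoothness constant $L_F$ of the average of the $n$ components, which can be $n$ times smaller than the constant used before. Under an explicit condition that allows unbounded delays, PIAG has the same worst case as the proximal point method, namely $\|x_0-x^\star\|^2/(4\sum_k\gamma_k)$. For a constant step-size and delays at most $\tau$, this identity holds up to step-sizes of order $1/(L_F\tau\log\tau)$, and the logarithm cannot be removed.

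## 1 Introduction

When an objective function is assembled from many data sets, it is expensive to refresh every gradient before each update. The PIAG method instead keeps the last gradient computed for each component and takes proximal steps along their average. A basic question is how much accuracy is lost by working with this outdated information.

For convex problems, the reference result is the first theorem of Feyzmahdavian and Johansson [1, Section 4.1]. Let $L$ be the mean of the smoothness constants of the components, $\tau$ the delay bound, $D$ the initial distance to a solution, and $\Delta_K$ the optimality gap after $K$ iterations. They prove

$$
\Delta_K\le \frac{\frac{D^2}{2\gamma}+\tau\Delta_0}{K+\tau}
\qquad\text{for}\quad 0<\gamma\le\frac1{L(2\tau+1)}. \tag{1}
$$

Wu et al. [2, 3] obtained bounds of the same form for delay-adaptive step-sizes and unbounded delays.

More is known when there are no delays. Building on the performance estimation approach of Drori and Teboulle [4], Taylor, Hendrickx and Glineur [5] showed that the worst case of the proximal point method is exactly $D^2/(4\sum_k\gamma_k)$. Teboulle and Vaisbourd [6] proved the corresponding result for the proximal gradient method. We are not aware of an exact bound of this kind for PIAG. Our contributions are as follows.

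- We give two sequence results that make the exact analysis of the proximal point method usable under delays.
- For every constant step-size $\gamma<2/(L_F(2\tau+1))$, we prove a bound that is attained with equality (Theorem 1). It improves on (1) for all $K$ and $\tau$.
- For time-varying step-sizes, we give a condition under which the worst case is exactly $D^2/(4\sum_k\gamma_k)$ (Theorem 2). An explicit schedule improves the best guarantee in (1) asymptotically by a factor of at least $4L/L_F$ and removes $\Delta_0$.
- We show that the largest constant step-size for which the worst case equals $D^2/(4\gamma K)$ is of order $1/(L_F\tau\log\tau)$ (Theorem 3).

### 1.1 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The norm is Euclidean, empty sums are zero, and $0\cdot\infty=0$. The proximal map is $\operatorname{prox}_{f}(x)=\arg\min_y\{f(y)+\frac12\|y-x\|^2\}$.

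A function is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz. For a differentiable convex $f$ on $\mathbb R^d$, let $\mathcal B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. By [7, Theorem 2.1.5], $\Lambda$-smoothness is equivalent to each of the following inequalities holding for all $x,y$:

$$\mathcal B_f(y,x)\le\tfrac\Lambda2\|y-x\|^2, \tag{2a}$$

$$\mathcal B_f(y,x)\ge\tfrac1{2\Lambda}\|\nabla f(y)-\nabla f(x)\|^2, \tag{2b}$$

$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge\tfrac1\Lambda\|\nabla f(y)-\nabla f(x)\|^2. \tag{2c}$$

Given a horizon $K\ge1$, positive step-sizes $\gamma_0,\dots,\gamma_{K-1}$ and a shift $\sigma\ge0$, we put

$$
T=\sum_{k<K}\gamma_k,\qquad t_k=\sigma+\sum_{\ell<k}\gamma_\ell,\qquad \kappa_k=2t_K-t_k,\qquad a_k=\frac{t_k}{\kappa_k}
$$

for $0\le k\le K$. The sequence $\kappa_k$ is decreasing, and $\kappa_k\ge t_K\ge t_k$.

## 2 Lyapunov Analysis for Inexact Proximal Steps

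Let $P$ be a proper closed convex function with a minimizer $x^\star$. Write $\Delta_k=P(x_k)-P(x^\star)$ and $D=\|x_0-x^\star\|$. Our aim is the bound

$$
\Delta_K\le\frac{T D^2}{(2T+\sigma)^2}+\frac{\sigma\Delta_0}{2T+\sigma}, \tag{3}
$$

which reads $\Delta_K\le D^2/(4T)$ when $\sigma=0$. When $\sigma>0$, we may assume that $\Delta_0$ is finite.

On the problems that attain (3), the vector $x_k-x^\star$ is proportional to $\kappa_k$. We therefore measure how far the iterates depart from such a motion, by defining

$$
z_k=\frac{x_k-x^\star}{\kappa_k},\qquad \zeta_k=\frac{z_{k+1}-z_k}{\gamma_k},\qquad W_k=\kappa_k\|\zeta_k\|^2 .
$$

The Lyapunov function is

$$
V_k=a_k\Delta_k+(t_K-t_k)\|z_k\|^2 .
$$

Then (3) is precisely the inequality $V_K\le V_0$. For $\sigma=0$, the weights $a_k$ are the multipliers used in [5]. The next lemma adapts that argument to proximal steps on a model $P-G_k$ of the objective.

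**Lemma 1.** *Let $G_k:\mathbb R^d\to\mathbb R$ be such that $P-G_k$ is closed and convex, and let $x_{k+1}=\operatorname{prox}_{\gamma_k(P-G_k)}(x_k)$ for $k<K$. Then*

$$
V_{k+1}\le V_k+E_k-\frac{\gamma_kt_{k+1}^2}{t_{k+1}+\gamma_k}W_k,
$$

*where*

$$
E_k=a_{k+1}G_k(x_{k+1})-a_kG_k(x_k)-(a_{k+1}-a_k)G_k(x^\star).
$$

*Proof.* See Appendix A.

The usual analyses bound the model error by the squared step lengths $\|x_{\ell+1}-x_\ell\|^2$. These are positive on the worst-case trajectory, so such estimates lose something there. We will instead bound $E_k$ by the quantities $W_\ell$, which vanish on that trajectory.

## 3 Sequence Results for Asynchronous Iterations

### 3.1 A Result for General Step-Sizes

Let $s_0\le\dots\le s_{K-1}$ be integers with $0\le s_k\le k$. Define

$$
H_k=\sum_{\ell<K:\ \ell\ge s_k,\ s_\ell\le k}\gamma_\ell,
\qquad
\theta_{kj}=\frac{t_k-t_j-\gamma_j/2}{t_{k+1}}\in[0,1]\quad(j<k).
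$$

Thus $H_k$ is the total step-size of the iterations $\ell$ whose windows $[s_\ell,\ell]$ meet $[s_k,k]$. For a constant $\Lambda>0$, consider the relation

$$
\begin{aligned}
V_{k+1}\le V_k&-\gamma_k\left(\frac{t_{k+1}^2}{t_{k+1}+\gamma_k}-\frac{\Lambda\gamma_kt_{k+1}}2\right)W_k\\
&+\frac{\Lambda\gamma_k}2\sum_{j=s_k}^{k-1}\gamma_j(1+\theta_{kj})\Big(t_{k+1}(W_k+W_j)+\sum_{\ell=j}^{k-1}\gamma_\ell W_\ell\Big).
\end{aligned}\tag{4}
$$

**Lemma 2.** *Let $V_k\in\mathbb R$ and $W_k\ge0$ satisfy (4) for $k<K$. Then $V_K\le V_0$ in each of the following cases.*

1. *For all $k<K$,*
$$\Lambda H_k\left(1+\frac{2(H_k+\gamma_k)}{t_{k+1}}\right)\le2 .$$
2. *For an integer $\tau\ge0$ and a real $\alpha\ge0$, we have $s_k=(k-\tau)_+$, $\gamma_k=\gamma$, $\sigma=\gamma\alpha$, and*
$$\gamma\Lambda(2\tau+1)\le\frac{2(\alpha+1)}{\alpha+2\tau+2}.$$

*Proof.* See Appendix B.1.

### 3.2 A Result for Constant Step-Sizes without Shift

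For $\alpha=0$, the second part of Lemma 2 requires $\gamma\Lambda$ to be of order $1/\tau^2$. The following relation is better suited to that case:

$$
V_{k+1}\le V_k+2S_k^2+4(k+1)S_kb_k-r(k+1)b_k^2,
\qquad S_k=\sum_{j=(k-\tau)_+}^{k-1}b_j. \tag{5}
$$

**Lemma 3.** *Let $\tau\ge1$, and let $V_k\in\mathbb R$ and $b_k\ge0$ satisfy (5) for $k<K$. If $r\ge\tau(10+4\ln\tau)$, then $V_K\le V_0$.*

*Proof.* See Appendix B.2.

## 4 Application to the Proximal Incremental Aggregated Gradient Method

Consider the problem

$$
\min_{x\in\mathbb R^d}\ P(x)=F(x)+R(x),\qquad F=\frac1n\sum_{i=1}^nf_i .
$$

The following assumptions hold throughout this section.

**Assumption 1.** The function $R$ is proper, closed and convex, and $P$ has a minimizer $x^\star$.

**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $F$ is $L_F$-smooth with $L_F>0$.

If each $f_i$ is $L_i$-smooth, as in [1], then one can take $L_F\le L=\frac1n\sum_iL_i$. The gap can be large: the components $f_i(x)=\frac n2[x]_i^2$ on $\mathbb R^n$ have $L_F=1$ and $L=n$.

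The PIAG iteration is

$$
g_k=\frac1n\sum_{i=1}^n\nabla f_i(x_{s_{i,k}}),\qquad x_{k+1}=\operatorname{prox}_{\gamma_kR}(x_k-\gamma_kg_k),
$$

where the indices $s_{i,k}\in\{0,\dots,k\}$ are arbitrary. Let $s_k$ be a non-decreasing integer sequence with $0\le s_k\le\min_i s_{i,k}$. One valid choice is

$$
s_k=\min\{s_{i,\ell}: i\in[n],\ k\le\ell<K\}. \tag{6}
$$

If all delays $k-s_{i,k}$ are at most $\tau$, we use $s_k=(k-\tau)_+$.

The connection with Section 3 is made by the next lemma.

**Lemma 4.** *For the PIAG iterates, define $V_k$ and $W_k$ as in Section 2.*

1. *Relation (4) holds with $\Lambda=L_F$.*
2. *If the delays are at most $\tau$, $\gamma_k\equiv1$ and $\sigma=0$, then (5) holds with $b_k=\sqrt{L_FW_k/2}$ and $r=1/L_F-\tau-2$.*

*Proof.* See Appendix C.1.

Every instance of (3) that we prove is sharp, by the usual one-dimensional example (compare [5]).

**Proposition 1.** *For any $K$, step-sizes, delays, $\sigma\ge0$ and $D>0$, there is a problem on which PIAG satisfies (3) with equality.*

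*Proof.* Take $d=1$, $x_0=D$ and $f_i(x)=\omega x$ with $\omega=D/(2T+\sigma)$. Let $R$ be the indicator function of $[0,\infty)$. Then $x_K=D-\omega T$, and both sides of (3) equal $\omega^2(T+\sigma)$. ∎

### 4.1 Constant Step-Sizes

**Theorem 1.** *Suppose the delays are at most $\tau$. Let $\alpha\ge0$ and*

$$
0<\gamma\le\frac{2}{L_F(2\tau+1)}\cdot\frac{\alpha+1}{\alpha+2\tau+2}.
$$

*Then PIAG with constant step-size $\gamma$ satisfies, for every $K\ge1$,*

$$
\Delta_K\le\frac{K D^2}{\gamma(2K+\alpha)^2}+\frac{\alpha\Delta_0}{2K+\alpha}.
$$

*For each $K$, equality holds on some problem.*

*Proof.* Combine Lemma 4(1), Lemma 2(2) and Proposition 1. ∎

The choice $\alpha=2\tau$ gives

$$
\Delta_K\le\frac{\frac K{K+\tau}\cdot\frac{D^2}{4\gamma}+\tau\Delta_0}{K+\tau}
\qquad\text{for}\quad 0<\gamma\le\frac1{L_F(2\tau+1)}.
$$

Relative to (1), the first term is at least halved, the second is unchanged, and the step-size may be $L/L_F$ times larger.

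Larger values of $\alpha$ double the range again. For $h\in(0,1)$, the step-size $\gamma=2h/(L_F(2\tau+1))$ is covered by $\alpha=(2\tau+1)h/(1-h)$.

**Remark 1.** This range is within a factor of two of the stability limit. Take $n=1$, $R=0$ and $F(x)=L_Fx^2/2$, and refresh the gradient every $\tau+1$ iterations. Each period multiplies the iterate by $1-\gamma L_F(\tau+1)$, so convergence fails for $\gamma\ge2/(L_F(\tau+1))$.

### 4.2 Time-Varying Step-Sizes and Unbounded Delays

**Theorem 2.** *Let the delays be arbitrary, let $\sigma\ge0$, and suppose that*

$$
L_FH_k\left(1+\frac{2(H_k+\gamma_k)}{t_{k+1}}\right)\le2,\qquad k<K. \tag{7}
$$

*Then PIAG satisfies (3). If $\sigma=0$, the largest value of $\Delta_K$ over all problems with initial distance $D$ is exactly $D^2/(4T)$.*

*Proof.* Combine Lemma 4(1), Lemma 2(1) and Proposition 1. ∎

Under (7) with $\sigma=0$, therefore, replacing the outdated gradient steps by exact proximal steps on $P$ would not improve the worst case. The next result shows that (7) is compatible with step-sizes that approach the upper end of the range in Theorem 1. Schedules increasing to $2/L_F$ were used for ordinary gradient descent in [6].

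**Corollary 1.** *Suppose the delays are at most $\tau$, and put $c=2\tau+1$. Let*

$$
\varphi(u)=\frac2{L_Fc}\cdot\frac u{u+15c},\qquad
\gamma_0=\sum_{i=1}^{\tau+1}\varphi(i),\qquad
\gamma_k=\varphi(k+\tau+1)\quad(k\ge1).
$$

*Then, for every $K\ge1$, the worst-case value of $\Delta_K$ is exactly $D^2/(4T)$. This value is at most $4L_F(2\tau+1)D^2/K$, and as $K\to\infty$ it equals*

$$
(1+o(1))\,\frac{L_F(2\tau+1)D^2}{8K}.
$$

*Proof.* See Appendix C.2.

For comparison, the first term of (1) alone is asymptotically at least $L(2\tau+1)D^2/(2K)$.

### 4.3 A Logarithmic Threshold

Theorem 1 contains $\Delta_0$, and Corollary 1 begins with a long step. One might expect that neither is needed when $\gamma L_F\tau$ is a small constant. The next theorem shows that this is false.

**Theorem 3.** *Consider PIAG with constant step-size $\gamma$ and delays at most $\tau\ge1$.*

1. *If $\gamma L_F\le\dfrac1{\tau(13+4\ln\tau)}$, then for every $K\ge1$ the worst-case value of $\Delta_K$ is exactly $D^2/(4\gamma K)$.*
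2. *If $\tau\ge10^4$ and $\gamma L_F\ge\dfrac8{\tau\ln\tau}$, then there is an $\varepsilon>0$ with the following property. For every sufficiently large $K$, there is a problem in $\mathbb R^2$ with $n=\tau+1$ and a unique minimizer on which cyclic PIAG gives*
$$\Delta_K=(1+\varepsilon)\frac{D^2}{4\gamma K}.$$

*Proof.* See Appendix C.3.

In the counterexample, the first $\tau+1$ steps move sideways by amounts of order $1,\frac12,\frac13,\dots$. They turn the iterate around the minimizer while making little progress towards it. After the turn, the gradient stored at $x_0$ pushes the iterate outwards.

### 4.4 Comparison with Prior Work

Sun et al. [8] proved an $\mathcal O(1/K)$ rate for $\gamma<2/(L(2\tau+1))$, under a boundedness condition and with an unspecified constant. For convex components, Theorem 1 covers that range with $L_F$ in place of $L$. It needs no boundedness condition, and its bound is attained.

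Let $\tau_k=\max_i(k-s_{i,k})$ and $\hat L=(\frac1n\sum_iL_i^2)^{1/2}\ge L$. Wu et al. [2, Theorem 2] show that if $\sum_{\ell=k-\tau_k}^k\gamma_\ell\le h/\hat L$ for some $h\in(0,1)$ and all $k$, then

$$
\Delta_K\le\frac{D^2/2+\rho\Delta_0}{T+\rho},\qquad \rho=\frac{h(1+h)}{\hat L(1-h)}.
$$

With the choice (6), every interval $[s_k,k]$ lies inside one of their windows. Hence $H_k+\gamma_k\le2h/\hat L$, and (7) holds for $\sigma=2\rho$. Theorem 2 then replaces $D^2/2$ in their bound by $\frac T{T+\rho}D^2/4$.

The strategy of reducing the analysis to a sequence relation and exchanging the order of summation comes from [1]. Our argument adds two ingredients. We keep the model error $G_k(x^\star)$ at the solution and use it to cancel the part of the delay error caused by motion towards $x^\star$. We also group the components by the age of their gradients, instead of estimating them one at a time, which is what produces $L_F$.

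## 5 Conclusions

We have obtained worst-case bounds for PIAG on convex problems that are attained with equality and involve only the smoothness of the average function. With a suitable schedule, delays limit the step-sizes but have no further effect on the worst case. With a constant step-size, the same is true only up to the order $1/(L_F\tau\log\tau)$.

Two questions remain open. The first is the exact stability limit within the factor of two in Remark 1. The second is the exact worst case in terms of $D$ alone for constant step-sizes above the logarithmic threshold.

# Appendices

Throughout the proofs we translate the problem so that $x^\star=0$. Then $x_k=\kappa_kz_k$ and $a_kx_k=t_kz_k$.

## A Proofs for Section 2

**Proof of Lemma 1.** The vector $(x_k-x_{k+1})/\gamma_k$ is a subgradient of $P-G_k$ at $x_{k+1}$. Hence, for $y\in\operatorname{dom}P$,

$$
P(x_{k+1})-P(y)\le\frac1{\gamma_k}\langle x_k-x_{k+1},x_{k+1}-y\rangle+G_k(x_{k+1})-G_k(y).
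$$

Take $y=x_k$ with weight $a_k$ (omitting it if $a_k=0$) and $y=0$ with weight $a_{k+1}-a_k>0$. Adding the two gives

$$
a_{k+1}\Delta_{k+1}-a_k\Delta_k\le\frac1{\gamma_k}\langle\kappa_kz_k-\kappa_{k+1}z_{k+1},\,t_{k+1}z_{k+1}-t_kz_k\rangle+E_k .
$$

Let $m=(\kappa_kt_{k+1}+\kappa_{k+1}t_k)/2$. Since

$$
m-\kappa_kt_k=\gamma_k(t_K-t_k),\qquad m-\kappa_{k+1}t_{k+1}=-\gamma_k(t_K-t_{k+1}),
$$

the first term on the right equals

$$
(t_K-t_k)\|z_k\|^2-(t_K-t_{k+1})\|z_{k+1}\|^2-\gamma_k\frac m{\kappa_k}W_k .
$$

Finally, $\kappa_{k+1}\ge t_{k+1}$ implies $\kappa_{k+1}/\kappa_k\ge t_{k+1}/(t_{k+1}+\gamma_k)$. Therefore

$$
\frac m{\kappa_k}\ge\frac12\left(t_{k+1}+\frac{t_kt_{k+1}}{t_{k+1}+\gamma_k}\right)=\frac{t_{k+1}^2}{t_{k+1}+\gamma_k}.\qquad∎
$$

## B Proofs for Section 3

### B.1 Proof of Lemma 2

We sum (4) over $k<K$ and show that the coefficient of each $W_\ell$ is non-positive. Fix $\ell$ and put

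$$
t=t_{\ell+1},\qquad A=\sum_{j=s_\ell}^{\ell-1}\gamma_j,\qquad
B=\sum_{\ell<k<K,\ s_k\le\ell}\gamma_k,\qquad
N=\sum_{\ell<k<K}\ \sum_{j=s_k}^{\ell}\gamma_j\gamma_k .
$$

Then $H_\ell=A+\gamma_\ell+B$. Because $s_k$ is non-decreasing, the indices in $B$ are consecutive and start at $\ell+1$.

The second line of (4) contributes to the coefficient of $\frac\Lambda2\gamma_\ell W_\ell$ in three ways.

- The terms $t_{k+1}W_k$ with $k=\ell$ contribute
$$\sum_{j=s_\ell}^{\ell-1}\gamma_j\big(t+t_\ell-t_j-\gamma_j/2\big)=At+A^2/2 .$$
- The terms $t_{k+1}W_j$ with $j=\ell$ contribute, summing over the indices in $B$,
$$\sum_k\gamma_k\big(t_{k+1}+t_k-t+\gamma_\ell/2\big)=Bt+B^2+B\gamma_\ell/2 .$$
Here we used $\gamma_k(t_{k+1}+t_k)=t_{k+1}^2-t_k^2$.
- The innermost sums contribute at most $2N$, since $\theta_{kj}\le1$.

Set $X=A^2/2+B^2+B\gamma_\ell/2+2N$. The full coefficient of $\gamma_\ell W_\ell$ is at most $\frac\Lambda2(H_\ell t+X)-t^2/(t+\gamma_\ell)$. It is non-positive if

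$$
\Lambda(H_\ell t+Z)\le2t,\qquad\text{where}\quad Z=H_\ell\gamma_\ell+(1+\gamma_\ell/t)X. \tag{8}
$$

*Part 1.* We have $\gamma_\ell\le t$ and $N\le(A+\gamma_\ell)B$. Thus

$$
Z\le A^2+2B^2+\gamma_\ell^2+4AB+A\gamma_\ell+6B\gamma_\ell\le2H_\ell(H_\ell+\gamma_\ell),
$$

and (8) follows from the hypothesis.

*Part 2.* Condition (8) is unchanged if all step-sizes and times are divided by $\gamma$ and $\Lambda$ is multiplied by $\gamma$. We may therefore take $\gamma=1$. Let $c=2\tau+1$. Then $t=\alpha+\ell+1$, $A,B\le\tau$, $H_\ell\le c$ and $N\le\tau(\tau+1)/2$.

If $\ell\ge1$, then $t\ge2$ and $X\le(5\tau^2+3\tau)/2$. Since $\tau\le\tau^2$,

$$Z\le c+\tfrac34(5\tau^2+3\tau)\le c^2 .$$

If $\ell=0$, then $A=0$, $H_0\le\tau+1$ and $N\le\tau$, so

$$Z\le\tau+1+2\tau^2+5\tau\le c^2 .$$

In both cases (8) holds if $\Lambda c\le2t/(t+c)$. This follows from the hypothesis because $t\ge\alpha+1$. ∎

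### B.2 Proof of Lemma 3

Let $Y_k=(k+1)b_k^2$. All sums over $j$ below run from $(k-\tau)_+$ to $k-1$. The Cauchy–Schwarz inequality gives

$$
S_k^2\le\Big(\sum_j\frac1{j+1}\Big)\sum_jY_j\le(1+\ln\tau)\sum_jY_j .
$$

Since $\sqrt{k+1}\le\sqrt{j+1}+\sqrt\tau$, we also have

$$
4(k+1)S_kb_k\le4\sum_j\sqrt{Y_jY_k}+4S_k\sqrt{\tau Y_k}\le2\sum_jY_j+2S_k^2+4\tau Y_k .
$$

Thus (5) implies

$$
V_{k+1}\le V_k+(6+4\ln\tau)\sum_jY_j-(r-4\tau)Y_k .
$$

Each $Y_j$ occurs in at most $\tau$ of the sums, so summing over $k<K$ proves the claim. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4

Fix $k<K$ and write $s=s_k$. For $s-1\le j\le k$, define

$$
G_{k,j}(y)=\frac1n\sum_{i:\ s_{i,k}\le j}\mathcal B_{f_i}(y,x_{s_{i,k}}),\qquad G_k=G_{k,k}.
$$

The function $F-G_k$ is affine with gradient $g_k$, so Lemma 1 applies to PIAG. We use three properties of these functions.

- **(a)** We have $G_{k,s-1}=0$ and $0\le G_{k,j}\le G_k$.
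- **(b)** For $s\le j\le k$, the functions $G_{k,j}$ and $G_{k,j-1}$ have the same value and gradient at $x_j$. Indeed, they differ by terms $\mathcal B_{f_i}(\cdot,x_j)/n$.
- **(c)** Each $G_{k,j}$ is convex and $L_F$-smooth. Indeed, $F-G_{k,j}$ is convex, so $\mathcal B_{G_{k,j}}\le\mathcal B_F$, and (2a) applies.

**Part 1.** For $s\le j\le k+1$, let $C_j+\langle e_j,\cdot\rangle$ be the tangent of $G_{k,j-1}$ at $x_j$. By (a) and convexity, $e_s=0$ and $Q_j:=G_k(0)-C_j\ge0$.

For $s\le j\le k$, put $\eta_j=e_{j+1}-e_j$. By (b), the tangents with indices $j$ and $j+1$ both belong to $G_{k,j}$. Hence (2b) and (2c) give

$$
C_{j+1}-C_j\le-\langle\eta_j,x_j\rangle-\frac{\|\eta_j\|^2}{2L_F}, \tag{9}
$$

$$
0\le\langle\eta_j,x_{j+1}-x_j\rangle-\frac{\|\eta_j\|^2}{L_F}. \tag{10}
$$

We have $G_k(x_{k+1})=C_{k+1}+\langle e_{k+1},x_{k+1}\rangle$. Inequality (9) with $j=k$ says that

$$G_k(x_k)\ge C_{k+1}+\langle e_{k+1},x_k\rangle+\frac{\|\eta_k\|^2}{2L_F}.$$

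With $u=a_{k+1}x_{k+1}-a_kx_k=\gamma_k(t_{k+1}\zeta_k+z_k)$, it follows that

$$
E_k\le\sum_{j=s}^k\langle\eta_j,u\rangle-\frac{a_k\|\eta_k\|^2}{2L_F}-(a_{k+1}-a_k)Q_{k+1}. \tag{11}
$$

Choose the multipliers

$$
\beta=\frac{t_{k+1}}{\kappa_k}\in(0,1),\qquad
\nu_j=\frac{(1-\beta)\gamma_k}{\kappa_j}\quad(s\le j<k),\qquad
\nu_k=\frac{\gamma_k}{\kappa_k}.
$$

They satisfy $0\le\nu_s\le\dots\le\nu_k\le a_{k+1}-a_k$ and $a_k+\nu_k=\beta$. Summation by parts yields

$$
\sum_{j=s}^k\nu_j(C_{j+1}-C_j)=\nu_sQ_s+\sum_{j=s+1}^k(\nu_j-\nu_{j-1})Q_j-\nu_kQ_{k+1}\ge-(a_{k+1}-a_k)Q_{k+1}.
$$

Insert this in (11), apply (9), and discard the negative squares with $j<k$. We obtain

$$
E_k\le\sum_{j=s}^k\langle\eta_j,u-\nu_jx_j\rangle-\frac{\beta\|\eta_k\|^2}{2L_F}. \tag{12}
$$

Since $u-\nu_kx_k=\gamma_kt_{k+1}\zeta_k$, maximizing over $\eta_k$ shows that the terms of (12) containing $\eta_k$ sum to at most

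$$
\frac{L_F}{2\beta}\gamma_k^2t_{k+1}^2\|\zeta_k\|^2=\frac{L_F}2\gamma_k^2t_{k+1}W_k. \tag{13}
$$

For $j<k$, add $\beta\gamma_k/\gamma_j$ times (10) to the $j$th term of (12). Because $x_{j+1}-x_j=\gamma_j(\kappa_{j+1}\zeta_j-z_j)$, the vectors $z_k$ and $z_j$ then appear only through their difference. We get

$$
\langle\eta_j,u-\nu_jx_j\rangle\le\gamma_k\langle\eta_j,v_j\rangle-\frac{\beta\gamma_k}{\gamma_jL_F}\|\eta_j\|^2\le\frac{L_F\gamma_j\gamma_k}{4\beta}\|v_j\|^2, \tag{14}
$$

where

$$
v_j=t_{k+1}\zeta_k+\beta\kappa_{j+1}\zeta_j+\sum_{\ell=j}^{k-1}\gamma_\ell\zeta_\ell .
$$

Since $\beta\kappa_{j+1}=t_{k+1}+\beta(t_k-t_{j+1})$, the coefficients in $v_j$ sum to at most $2t_{k+1}(1+\theta_{kj})$. Jensen's inequality and the monotonicity of $\kappa_\ell$ therefore give

$$
\begin{aligned}
\|v_j\|^2&\le2t_{k+1}(1+\theta_{kj})\Big(t_{k+1}\|\zeta_k\|^2+\beta\kappa_{j+1}\|\zeta_j\|^2+\sum_{\ell=j}^{k-1}\gamma_\ell\|\zeta_\ell\|^2\Big)\\
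&\le2\beta(1+\theta_{kj})\Big(t_{k+1}(W_k+W_j)+\sum_{\ell=j}^{k-1}\gamma_\ell W_\ell\Big).
\end{aligned}
$$

Together with (12)–(14) and Lemma 1, this proves (4).

**Part 2.** A non-negative $L_F$-smooth function $G$ satisfies $\|\nabla G\|^2\le2L_FG$, as one sees by taking a gradient step. Substituting this in (2a) gives

$$
\sqrt{G(x)}\le\sqrt{G(y)}+\sqrt{L_F/2}\,\|x-y\|. \tag{15}
$$

Put

$$
\Gamma=G_k(0),\qquad \psi_j=\frac{G_{k,j-1}(x_j)}{\kappa_j},\qquad \epsilon_j=\Big(\frac1{\kappa_{j+1}}-\frac1{\kappa_j}\Big)\Gamma .
$$

The point $y_j=\kappa_{j+1}z_j$ lies on the segment between $0$ and $x_j$. Convexity, (a) and (b) give $G_{k,j}(y_j)/\kappa_{j+1}\le\psi_j+\epsilon_j$. Moreover, $\|x_{j+1}-y_j\|^2/\kappa_{j+1}\le W_j$. By (15),

$$
\sqrt{\psi_{j+1}}\le\sqrt{\psi_j+\epsilon_j}+b_j,\qquad s\le j\le k .
$$

Start from $\psi_s=0$ and use repeatedly that $\sqrt{(x+y)^2+\epsilon}\le\sqrt{x^2+\epsilon}+y$ for $x,y,\epsilon\ge0$. This yields

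$$
U:=\sqrt{\psi_k+\epsilon_k}\le w+S_k,\qquad w:=\Big(\sum_{j=s}^k\epsilon_j\Big)^{1/2}.
$$

Write $t=k+1$ and $m=k+1-s\le\min\{t,\tau+1\}$. Then $w^2=m\Gamma/(\kappa_s\kappa_{k+1})$ and $\kappa_s\ge t+m$, so $\Gamma/\kappa_{k+1}\ge(1+t/m)w^2$. Consequently,

$$
\begin{aligned}
E_k&=t\psi_{k+1}-(t-1)U^2-\Gamma/\kappa_{k+1}\\
&\le U^2+2tUb_k+tb_k^2-(1+t/m)w^2\\
&\le S_k^2+2tS_kb_k+tb_k^2+2w(S_k+tb_k)-tw^2/m\\
&\le S_k^2+2tS_kb_k+tb_k^2+\frac mt(S_k+tb_k)^2\\
&\le2S_k^2+4tS_kb_k+(\tau+2)tb_k^2 .
\end{aligned}
$$

Finally, $\frac{t^2}{t+1}W_k\ge\frac t2W_k=tb_k^2/L_F$. Lemma 1 now gives (5). ∎

### C.2 Proof of Corollary 1

We verify (7) with $\sigma=0$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. For $u=k+\tau+1$, we have $t_{k+1}=\sum_{i=1}^u\varphi(i)\ge u\varphi(u)/2$.

If $k>\tau$, concavity gives $\gamma_k\le H_k\le c\varphi(u)$. The left side of (7) is then at most

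$$
\frac{2u}{u+15c}\Big(1+\frac{8c}u\Big)\le2 .
$$

If $k\le\tau$, then $H_k\le\sum_{i=1}^{u+\tau}\varphi(i)$ and $u+\tau\le\min\{3\tau+1,2u\}$. Hence

$$
L_FH_k\le\frac{(3\tau+1)(3\tau+2)}{15c^2}\le\frac3{20},\qquad
H_k\le2\sum_{i=1}^u\varphi(2i)\le4t_{k+1}.
$$

Since $\gamma_k\le t_{k+1}$, the left side of (7) is at most $33/20$.

Thus Theorem 2 applies. The two estimates follow from $\gamma_k\ge\varphi(\tau+1)\ge2/(31L_Fc)$ and $\gamma_k\to2/(L_Fc)$. ∎

### C.3 Proof of Theorem 3

Multiplying the $f_i$ and $R$ by $\gamma$ gives the same iterates with step-size $1$ and smoothness constant $\gamma L_F$. We therefore assume $\gamma=1$.

**Part 1.** The hypothesis gives $1/L_F-\tau-2\ge\tau(10+4\ln\tau)$. The claim follows from Lemma 4(2), Lemma 3 and Proposition 1.

**Part 2.** Let $n=\tau+1$ and $h=\sum_{j=1}^n1/j>9$. Define

$$
\delta_j=\frac1j+\frac4n\quad(j\in[n]),\qquad q_j=\sum_{\ell=j+1}^n\delta_\ell\quad(0\le j\le n).
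$$

Then $q_0=h+4$ and $q_n=0$. Set $c_n=0$ and

$$
c_{j-1}=c_j+\Big(\frac1{j-1}-\frac1j\Big)\frac{q_{j-1}+q_j}2,\qquad j=n,\dots,2.
$$

Consider the lines $\lambda_j(q)=q/j-c_j$ for $j\in[n]$. Their slopes decrease with $j$, and $\lambda_{j-1}$ crosses $\lambda_j$ at $(q_{j-1}+q_j)/2$. Hence $\lambda_j$ is the unique largest of them at $q_j$.

*The problem.* For $M>0$ and $\omega\in(0,1]$, let

$$
F(p,q)=\frac4{nq_0}\Big(q-\frac{q_0p}{2M}\Big)_+^2,
$$

$$
R(p,q)=\begin{cases}\omega p+\max_{j\in[n]}\big(q/j-c_jp/M\big),&0\le q\le p,\\ +\infty,&\text{otherwise.}\end{cases}
$$

Take $f_1=nF$, $f_2=\dots=f_n=0$ and $x_0=(M,q_0)$. The gradient of $F$ has Lipschitz constant $\frac8{nq_0}\big(1+\frac{q_0^2}{4M^2}\big)$, which is at most $8/(\tau\ln\tau)\le L_F$ for large $M$.

On its domain, $P(p,q)\ge\omega p+q/n$, and $P(0)=0$. So the origin is the unique minimizer and $D^2=M^2+q_0^2$.

*The trajectory.* The cyclic order refreshes $f_1$ at $k=0,n,2n,\dots$. Thus, for $k<n$,

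$$
g_k=\nabla F(x_0)=\Big(-\frac{2q_0}{nM},\ \frac4n\Big).
$$

Define $p_0=M$ and $p_j=p_{j-1}+(c_j+2q_0/n)/M-\omega$ for $j\in[n]$. As $M\to\infty$, we have $p_j/M\to1$ uniformly in $\omega\in(0,1]$. Fix $M$ so large that the smoothness bound above holds and, for all such $\omega$ and all $j\in[n]$, the point $(p_j,q_j)$ lies in $\operatorname{dom}R$ with the $j$th piece of the maximum active. Then

$$
(p_{j-1},q_{j-1})-g_{j-1}-(p_j,q_j)=\Big(\omega-\frac{c_j}M,\ \frac1j\Big)\in\partial R(p_j,q_j).
$$

By induction, $x_j=(p_j,q_j)$ for $j\le n$. In particular,

$$
x_n=(\bar p-n\omega,\,0),\qquad \bar p=M+\frac1M\Big(\sum_{j=1}^nc_j+2q_0\Big).
$$

On the half-line $\{q=0,\ p>0\}$, we have $\nabla F=0$, $P=\omega p$ and $(\omega,0)\in\partial R$. Therefore $x_k=(\bar p-k\omega,0)$ for $k\ge n$, as long as the first coordinate stays positive. For $K\ge\max\{n,\bar p\}$, the choice $\omega=\bar p/(2K)$ gives

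$$
\Delta_K=\frac{\bar p^{\,2}}{4K}.
$$

*Comparison of $\bar p$ and $D$.* Let $r_j=\lambda_j(q_j)$, so that $c_j=q_j/j-r_j$. With all sums over $j\in[n]$, the identity $q_0^2=\sum(2\delta_jq_j+\delta_j^2)$ yields

$$
\bar p^{\,2}-D^2\ge2\sum c_j+4q_0-q_0^2=4q_0-\frac8n\sum q_j-2\sum r_j-\sum\delta_j^2 .
$$

We have

$$
\sum q_j=\sum(j-1)\delta_j\le3n,\qquad \sum\delta_j^2\le\frac{\pi^2}3+\frac{32}n\le4 .
$$

Also, $r_n=0$, and for $j\ge2$,

$$
r_{j-1}-r_j\le\lambda_{j-1}(q_{j-1})-\lambda_{j-1}(q_j)=\frac{\delta_j}{j-1}.
$$

This gives

$$
\sum r_j=\sum_{j=2}^n(j-1)(r_{j-1}-r_j)\le\sum_{j=2}^n\delta_j\le h+3 .
$$

Combining the three estimates,

$$
\bar p^{\,2}-D^2\ge4(h+4)-24-2(h+3)-4=2h-18>0 .
$$

The claim holds with $\varepsilon=\bar p^{\,2}/D^2-1$, which does not depend on $K$. ∎
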